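# Sticky thresholds: the binomial and negative binomial thinning threshold autoregression near a unit root

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mixed-thinning threshold autoregression of Sheng, Wang and Sun when both thinning parameters are at distance of order $1/n$ from one. The change of operator alone can make the threshold sticky. The rescaled series then converges to a Cox–Ingersoll–Ross diffusion that spends positive time at the threshold. The limiting stationary law has an atom, whose mass and fine structure are computed. As the threshold passes the mean, the stationary variance changes from order $n$ through $n^{3/2}$ to $n^2$, even when the mean and all autocorrelations stay fixed. In the sticky case, conditional least squares (CLS) is inconsistent for the innovation mean. Conditional maximum likelihood (CML) recovers the threshold exactly with probability tending to one, and estimates the other parameters at rates $n^{3/2}$, $n$ and $n^{1/2}$.

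## 1 Introduction

Threshold autoregressions (Tong, 1983) were adapted to counts by Monteiro et al. (2012) through binomial thinning "$\circ$", and by Yang et al. (2018) through negative binomial thinning "$\ast$". Sheng, Wang and Sun (2023) proposed the BiNB-MTTINAR(1) process, in which the operator itself changes at the threshold. They developed root-$n$ inference for fixed parameters and observed that the two thinning parameters may be equal. In that case the threshold affects neither the mean nor the autocorrelation function. We ask how much the change of operator can do by itself, and what it does to estimation.

The operators differ most for persistent series, since
$$\operatorname{Var}(\phi\circ x)=\phi(1-\phi)x,\qquad \operatorname{Var}(\phi\ast x)=\phi(1+\phi)x .$$
If $1-\phi$ has order $1/n$ and $x$ has order $n$, the first variance is bounded and the second has order $n$.

Each operator has its own near-unit-root theory. For binomial thinning, Ispány et al. (2003) found Ornstein–Uhlenbeck fluctuations and the estimation rate $n^{3/2}$. Negative binomial thinning falls under the theory of nearly critical branching processes. There the limit is a Cox–Ingersoll–Ross (CIR) diffusion and the least squares intercept is inconsistent. See Wei and Winnicki (1990), Sriram (1994) and, for general affine models, Anne et al. (2026). None of these models has a threshold.

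Among threshold models, Liu et al. (2011) treat nonstationary autoregressions with a known threshold, and Chen and Stengos (2026) treat regressions with an external, nearly integrated threshold variable. Lejay and Pigato (2020) study threshold diffusions with two positive volatilities. In these works the noise has the same order in both regimes.

Mixing the two orders produces a different mechanism. Suppose that the drift in the binomial regime points towards the threshold. The series enters this regime with an overshoot of order $\sqrt n$ and needs order $\sqrt n$ small steps to leave it. This happens order $\sqrt n$ times in $n$ steps. A positive fraction of the sample therefore collects in a layer that shrinks to a point under rescaling.

Sticky diffusions are known as limits of processes whose dynamics are altered at a boundary state (Harrison and Lemoine, 1981; Amir, 1991). Peskir and Roodman (2023) and Shardlow (2026) study CIR-type processes that are sticky at the origin. Here no state is given a special holding rule. To our knowledge the resulting limits, the variance law of order $n^{3/2}$ and the estimation theory are new.

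Section 2 gives the path and stationary limits. Section 3 treats estimation, threshold recovery and a Wald test, and Section 4 concludes. The Appendix contains the proofs.

## 2 The nearly unstable BiNB-MTTINAR(1) model

**Definition 2.1** (Sheng, Wang and Sun, 2023). Let $r\in\mathbb N_0$ and $R\in\{0,1\}$. The binomial regime is $\mathcal B=\{x\le r\}$ if $R=0$ and $\mathcal B=\{x>r\}$ if $R=1$. The process follows
$$X_t=(\phi_1\circ X_{t-1}+Z_{1,t})I_{1,t}+(\phi_2\ast X_{t-1}+Z_{2,t})I_{2,t},\tag{2.1}$$
where

1. $I_{1,t}=1\{X_{t-1}\in\mathcal B\}$ and $I_{2,t}=1-I_{1,t}$;
2. $\phi_1\circ x$ is a sum of $x$ Bernoulli variables with mean $\phi_1$;
3. $\phi_2\ast x$ is a sum of $x$ geometric variables on $\mathbb N_0$ with mean $\phi_2$;
4. $Z_{1,t}$ is Poisson and $Z_{2,t}$ is geometric on $\mathbb N_0$, both with mean $\lambda$;
5. all counting variables and innovations are independent of each other and of the past.

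Throughout, $R$ and the positive constants $\lambda,c_1,c_2,\rho$ are fixed, and
$$\phi_i=1-c_i/n\quad(i=1,2),\qquad r/n\to\rho .\tag{2.2}$$
The case $c_1=c_2$ is included. Put
$$s=1-2R,\qquad b_i(y)=\lambda-c_iy,\qquad \delta=s\,b_1(\rho),\qquad \mu=\frac{\lambda}{1-\phi_1}.$$
The rescaled negative binomial regime is $S=(\rho,\infty)$ if $R=0$ and $S=[0,\rho)$ if $R=1$. Thus $\delta>0$ exactly when $\mu/n\in S$.

The limit of the path is the nonnegative solution of
$$dY=1_{S^c}(Y)\,b_1(Y)\,du+1_S(Y)\{b_2(Y)\,du+\sqrt{2Y}\,dW\},\tag{2.3}$$
where $W$ is a Brownian motion. Write
$$A(u)=\int_0^u1_{S^c}(Y)\,dv,\qquad M(u)=\int_0^u1_S(Y)\sqrt{2Y}\,dW .$$

**Theorem 2.1.** *Let $X_0$ be nonrandom with $X_0/n\to y_0$. Equation (2.3) with $Y(0)=y_0$ has a weak solution, unique in law, and in the Skorokhod topology*
$$\Big(\frac{X_{\lfloor nu\rfloor}}n,\ \frac1n\sum_{t\le nu}I_{1,t}\Big)_{u\ge0}\xrightarrow{d}(Y,A).$$

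*(i) If $\delta>0$ and $y_0=\rho$, then $Y$ stays in $\bar S$. The time $A(u)$ that it spends at the single point $\rho$ satisfies $0<A(u)<u$ for all $u>0$, almost surely.*

*(ii) If $\delta\le0$, then once $Y$ reaches $S^c$ it remains there and solves $Y'=b_1(Y)$.*

We now turn to the stationary law. Let $X$ have that law, and define the finite measure
$$m(dy)=y^{-1}(y/\rho)^{\lambda}e^{-c_2(y-\rho)}1_S(y)\,dy .$$
Let $H$ be the first positive value of a random walk started at zero with $N(0,1)$ steps. It has moments of all orders, and (see Chang and Peres, 1997)
$$\mathrm EH=\frac1{\sqrt2},\qquad \frac{\mathrm EH^2}{2\,\mathrm EH}=\frac{|\zeta(1/2)|}{\sqrt{2\pi}},\tag{2.4}$$
where $\zeta$ is the Riemann zeta function.

**Theorem 2.2.** *Let $\delta>0$ and $p=1/\{1+\delta m(S)\}$.*

*(i) We have $P(X\in\mathcal B)\to p$. The law of $X/n$ converges, with all moments, to the law that has mass $p$ at $\rho$ and equals $p\delta m$ on $S$.*

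*(ii) Given $X\in\mathcal B$, the law of $|X-r|/\sqrt{2r}$ converges to the law with density $\sqrt2\,P(H>z)$, $z>0$. Moreover,*
$$\mathrm E\big(|X-r|\ \big|\ X\in\mathcal B\big)\sim|\zeta(1/2)|\sqrt{r/\pi}.$$

*(iii) The mean length of a stay in $\mathcal B$ is asymptotic to $\sqrt r/\delta$.*

The atom fills the whole limit law as $\delta\downarrow0$, so a threshold near $\mu$ needs a finer description. For $\gamma\in\mathbb R$ and $z\ge0$, let
$$\psi_\gamma(z)=2\int_0^z e^{(v+\gamma)^2-(z+\gamma)^2}P(H>v)\,dv,\qquad k_\gamma=\Big(\int_0^\infty\psi_\gamma(z)\,dz\Big)^{-1}.$$

**Theorem 2.3.** *(i) If $\delta<0$, then $\mathrm EX=\mu+o(1)$ and $\operatorname{Var}X=\mu+o(1)$.*

*(ii) Suppose that $s(\mu-r)/\sqrt{2r}\to\gamma\in\mathbb R$, so that $\delta=0$. Then $|X-r|/\sqrt{2r}$ has limiting density $k_\gamma\psi_\gamma$. With $K=c_1\sqrt\rho\,k_\gamma$,*
$$P(X\notin\mathcal B)\sim K\,m(S)\,n^{-1/2},\qquad \operatorname{Var}X\sim K\,n^{3/2}\int(y-\rho)^2\,m(dy).$$

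*(iii) If $\delta>0$, then $n^{-2}\operatorname{Var}X$ converges to the positive variance of the law in Theorem 2.2(i).*

**Remark 2.1.** When $\phi_1=\phi_2=\phi$, the conditional mean is linear. The stationary mean is then $\mu$ and the lag-$j$ autocorrelation is $\phi^j$, for every $r$ and $R$. Nevertheless, the variance can have order $\mu$, $\mu^{3/2}$ or $\mu^2$. For example, take $\lambda=c_1=c_2=1$, $R=0$ and $\rho<1$. The limit of $X/n$ equals $\rho$ with probability $\rho$, and otherwise equals $\rho$ plus a standard exponential variable.

## 3 Parameter estimation in the sticky case

We observe $X_0,\dots,X_n$. In this section $\delta>0$, and $X_0$ is nonrandom with $X_0/n\to\rho$. The pair $(r,R)$ is known until Section 3.3. Put
$$N_1=\sum_{t=1}^nI_{1,t},\qquad Q_j=\int_0^1Y^j1_S(Y)\,du .$$
By Theorem 2.1, $N_1/n\xrightarrow{d}A(1)\in(0,1)$.

### 3.1 CLS estimation

The CLS estimator minimizes $\sum_t(X_t-\phi_1X_{t-1}I_{1,t}-\phi_2X_{t-1}I_{2,t}-\lambda)^2$ over $\mathbb R^3$. Define
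$$\begin{pmatrix}\eta_1\\ \eta_0\end{pmatrix}=\begin{pmatrix}Q_2&Q_1\\Q_1&Q_0\end{pmatrix}^{-1}\begin{pmatrix}\int_0^1Y\,dM\\ M(1)\end{pmatrix}.$$

**Theorem 3.1.** *We have*
$$\big(n(\hat\phi_{1,CLS}-\phi_1),\ n(\hat\phi_{2,CLS}-\phi_2),\ \hat\lambda_{CLS}-\lambda\big)\xrightarrow{d}(-\eta_0/\rho,\ \eta_1,\ \eta_0),$$
*and $P(\eta_0\ne0)>0$. In particular, $\hat\lambda_{CLS}$ is inconsistent.*

### 3.2 CML estimation

All binomial observations lie near $r$. Their increments are approximately distributed as $Z-D$, where $Z$ and $D$ are independent Poisson variables with means $\lambda$ and $\kappa=c_1\rho$. Least squares learns only $\lambda-\kappa$ from them, whereas the likelihood separates the two means. Let
$$w=\mathrm E\operatorname{Var}(Z\mid Z-D),\qquad J=\begin{pmatrix}\lambda-w&-w\\-w&\kappa-w\end{pmatrix}.$$

Let $\ell$ be the sum of the log transition probabilities of (2.1). Let $\hat\theta=(\hat\phi_1,\hat\phi_2,\hat\lambda)$ be any global maximizer of $\ell$ over $\Theta=[0,1]\times[0,2]\times[0,n]$. The operator $\phi_2\ast$ is well defined for $\phi_2\ge1$, and allowing these values avoids a boundary effect.

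**Theorem 3.2.** *The matrix $J$ is positive definite. Jointly with the convergence in Theorem 2.1,*
$$\sqrt{N_1}\,\Big(\frac{\hat\lambda}{\lambda}-1,\ \frac{1-\hat\phi_1}{1-\phi_1}-1\Big)^{\mathsf T}\xrightarrow{d}N(0,J^{-1}),\qquad n(\hat\phi_2-\phi_2)\xrightarrow{d}\frac{M(1)}{Q_1},$$
*and the normal vector is independent of $Y$. Thus $\hat\phi_1$, $\hat\phi_2$ and $\hat\lambda$ have rates $n^{3/2}$, $n$ and $n^{1/2}$.*

### 3.3 Inference for the threshold $r$

Now maximize $\ell$ jointly over $\theta\in\Theta$, $r\in\{0,\dots,n^2\}$ and $R\in\{0,1\}$, without quantile trimming.

**Theorem 3.3.** *Every joint maximizer satisfies $P(\hat r=r,\ \hat R=R)\to1$. Consequently, Theorem 3.2 also holds when $r$ and $R$ are unknown.*

### 3.4 Wald test

Consider the hypothesis $(\phi_1,\lambda)=(\phi_1^0,\lambda^0)$. Let $\hat J$ be $J$ evaluated at $\hat\lambda$ and $\hat\kappa=\hat r(1-\hat\phi_1)$, and put
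$$\mathbf v=\Big(\frac{\hat\lambda}{\lambda^0}-1,\ \frac{1-\hat\phi_1}{1-\phi_1^0}-1\Big)^{\mathsf T}.$$
Since $J$ is continuous in $(\lambda,\kappa)$, Theorems 3.2 and 3.3 show that under the hypothesis
$$N_1\mathbf v^{\mathsf T}\hat J\mathbf v\xrightarrow{d}\chi_2^2,$$
where $N_1$ may be computed from $(\hat r,\hat R)$. No knowledge of $c_2$ or of the threshold is needed.

## 4 Conclusions

Near a unit root, changing the thinning operator can turn the threshold into a sticky barrier and change the order of the variance, without altering the mean or the autocorrelations. In the sticky case, CML and CLS differ in rate and in consistency.

We have not treated inference for $\delta\le0$, or the stationary variance when $|\mu-r|$ has order strictly between $\sqrt n$ and $n$. The results are asymptotic, and their finite-sample accuracy has not been examined.

## Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $n$. Write
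$$y_t=X_{t-1}/n,\qquad \Delta_t=X_t-X_{t-1},\qquad U_t=\Delta_t-\mathrm E(\Delta_t\mid X_{t-1}).$$

**Preliminaries.** In regime $i$, the conditional mean of $\Delta_t$ is $b_i(y_t)$. Its conditional variance is $\phi_1c_1y_t+\lambda$ for $i=1$, and $\phi_2(1+\phi_2)ny_t+\lambda(1+\lambda)$ for $i=2$. For each integer $q\ge2$, and a start that is stationary or satisfies $X_0\le Cn$,
$$\mathrm E(|\Delta_t|^q\mid X_{t-1})\le C(1+y_t)^q(I_{1,t}+n^{q/2}I_{2,t}),\qquad \sup_{n,t}\mathrm Ey_t^q<\infty.\tag{1}$$
The first bound follows from Rosenthal's inequality. For the second, every cumulant of $X_t$ given $X_{t-1}=x$ is $O(1+x)$. Hence
$$\mathrm E(X_t^q\mid x)\le(1-2c/n)x^q+C(1+x)^{q-1}\le(1-c/n)x^q+Cn^{q-1}.$$
All transition probabilities are positive, so this drift inequality also gives a unique stationary law.

Both transition laws are convolutions of log-concave laws, and so are log-concave. If $\chi$ is log-concave on $\mathbb Z$, then
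$$P(\chi=j)/P(\chi\ge j)\ \text{ is nondecreasing in } j.\tag{2}$$
It follows that the law of $\chi-j$ given $\chi\ge j$ decreases stochastically in $j$.

**Proof of Theorem 2.1.**

*Step 1: limit points.* Let $M_n(u)=n^{-1}\sum_{t\le nu}U_t$. By (1) and Burkholder's inequality,
$$\mathrm E|M_n(j/n)-M_n(i/n)|^4\le C\{(j-i)/n\}^2 .$$
The drift part of $X_{\lfloor nu\rfloor}/n$ has steps of size $O(1/n)$ in $L^4$. Hence the two processes in the theorem and $M_n$ are jointly tight, with continuous limits.

Let $(Y,A,M)$ denote any limit point. Then $A$ has a derivative $\dot A\in[0,1]$. The uniform integrability supplied by (1) shows that $M$ is a martingale and that
$$Y=y_0+\int\{\dot A\,b_1(Y)+(1-\dot A)b_2(Y)\}\,du+M,\qquad \langle M\rangle=\int2Y(1-\dot A)\,du .$$
Locally uniform convergence gives $\dot A=1_{S^c}(Y)$ almost everywhere on $\{Y\neq\rho\}$. The occupation times formula gives $\int1\{Y=\rho\}\,d\langle M\rangle=0$, so $\dot A=1$ almost everywhere on $\{Y=\rho\}$. Thus $Y$ solves (2.3) on an extended probability space, with $A$ and $M$ as in Section 2.

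It remains to prove uniqueness, (i) and (ii). Until it hits $\rho$, the process $Y$ is a CIR process or solves an ordinary differential equation. By conditioning at that hitting time we may take $y_0=\rho$. Put $V=s(Y-\rho)$.

*Step 2: $\delta>0$.* We use the classical time change for sticky equations (see Engelbert and Peskir, 2014). Wherever $V<0$ we have $V'=\delta-c_1V>0$, so $V$ has no negative excursion.

The clock $T(u)=u-A(u)$ is strictly increasing, because on an interval of constancy we would have both $Y=\rho$ and $dY=s\delta\,du$. Write $\int1_S(Y)\,dW=\tilde W\circ T$, where $\tilde W$ is a Brownian motion. Then $\tilde Y=Y\circ T^{-1}$ and $L=\delta A\circ T^{-1}$ satisfy
$$d\tilde Y=b_2(\tilde Y)\,dv+\sqrt{2\tilde Y}\,d\tilde W+s\,dL,\qquad \tilde Y\in\bar S,$$
and $L$ increases only when $\tilde Y=\rho$.

This reflected equation has a pathwise unique, nonexploding strong solution. The Yamada–Watanabe argument applies because reflection can only decrease the distance between two solutions. Since $T^{-1}(v)=v+L(v)/\delta$, we obtain $T(\infty)=\infty$ and
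$$Y\text{ is a measurable function of }\tilde W.\tag{3}$$
The function is the same for every solution, which proves uniqueness. An unreflected CIR process started at $\rho$ visits both sides of $\rho$ immediately. Hence $L(v)>0$ for $v>0$, and (i) follows.

*Step 3: $\delta\le0$.* Let $\Lambda^x$ be the right-continuous local time of $V$. It vanishes for $x<0$. The jump formula for local times (Revuz and Yor, 1999, Theorem VI.1.7) reads
$$\Lambda^0-\Lambda^{0-}=2\delta\int1\{V=0\}\,du\le0 .$$
Hence $\Lambda^0=0$, and Tanaka's formula gives $dV^+=1\{V>0\}\,dV$.

Let $F$ be the increasing scale function of the CIR dynamics in the variable $V$, with $F(0)=0$. Until $V$ reaches $\rho/2$, the process $F(V^+)$ is a nonnegative local martingale started at zero. It therefore vanishes. This proves (ii) and uniqueness. $\square$

**Two stationary identities.** We test stationarity against smooth functions, as in the generator method (see Braverman and Dai, 2017), on two spatial scales. Consider one stationary step from $X=X_0$ to $X_1$ and drop the time index.

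*Scale $n$.* Let $g$ be smooth with $g''$ polynomially bounded, and let $G'=g$. Expand $n\mathrm E\{G(y+\Delta/n)-G(y)\}=0$ to second order. By (1) and the Cauchy–Schwarz inequality,
$$\mathrm E[I_2(yg'+b_2g)]+\mathrm E[I_1b_1g]=O(n^{-1})+O(n^{-1/2})(\mathrm EI_2)^{1/2},\tag{4}$$
where functions are evaluated at $y$. For $h$ a polynomial or a smooth function of compact support, put
$$g_h(y)=-s\,y^{-\lambda}e^{c_2y}\int_{\{v>0:\ s(v-y)>0\}}h(v)\,v^{\lambda-1}e^{-c_2v}\,dv .$$
Then $yg_h'+b_2g_h=h$ and $g_h(\rho)=-s\,m(h)$, where $m(h)=\int h\,dm$.

Substitute $v\mapsto y+v$ if $R=0$, and $v\mapsto yv$ if $R=1$. This shows that $g_h$ is smooth near $\bar S$, with polynomially bounded derivatives. We multiply $g_h$ by a smooth nonnegative cutoff that equals one near $\bar S$ and vanishes beyond a small distance from $S$. Then (4) gives
$$\mathrm E[I_2h(y)]=-\mathrm E[I_1b_1(y)g_h(y)]+O(n^{-1})+O(n^{-1/2})(\mathrm EI_2)^{1/2}.\tag{5}$$

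*Scale $\sqrt n$.* Let $a=r+R$ be the state of $\mathcal B$ adjacent to the other regime. Put $z=s(a-X_0)/\sqrt{2r}$ and $z'=s(a-X_1)/\sqrt{2r}$, so that $I_1=1\{z\ge0\}$. Call $\{z\ge0>z'\}$ an exit and $\{z<0\le z'\}$ an entry. These events have the same probability $\nu$. Set
$$k_n=\frac{n\nu}{c_1},\qquad \gamma_n=\frac{s(\mu-a)}{\sqrt{2r}},\qquad \omega=\frac{n\,\mathrm E(\Delta^2\mid X)}{2c_1r},$$
and note that
$$s\,b_1(y)=c_1\sqrt{2r}\,(\gamma_n+z)/n.\tag{6}$$

**Lemma A.1.** *If $f\in C^3(\mathbb R)$, $f(0)=0$ and $f'''$ is bounded, then*
$$\mathrm E\big[I_1\{(\gamma_n+z)f'(z)-\tfrac12\omega f''(z)\}\big]=k_n\{\mathrm Ef(H)+o(1)\}+O(n^{-1/2}).\tag{7}$$
*If $\gamma_n$ converges in $(-\infty,\infty]$, then $k_n=O(1+|\gamma_n|)$ and $\mathrm E[I_1z^2]=O(1)$.*

*Proof.* Stationarity of $f(z)1\{z\ge0\}$ gives
$$\mathrm E[I_1\{f(z')-f(z)\}]=\mathrm E[f(z');\text{exit}]-\mathrm E[f(z');\text{entry}].\tag{8}$$
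At an exit, $|z'|\le|\Delta|/\sqrt{2r}$. By (1), steps with $I_1=1$ and $|\Delta|>n^{1/4}$ contribute $O(n^{-3})$. The exit term is therefore $o(\nu)+O(n^{-3})$.

For the entry term, first let $f$ be bounded and continuous. Pair each entry with the preceding exit. Stationarity gives
$$\mathrm E[f(z');\text{entry}]=\mathrm E[F(X_1);\text{exit}],$$
where $F(x)$ is the expected value of $f(z)$ at the first visit to $\mathcal B$, starting from $x$.

Start the pure negative binomial chain at any $x$ with $|x-r|\le n^{1/4}+1$. By the central limit theorem, any fixed number of its increments, divided by $\sqrt{2r}$, converge jointly to independent $N(0,1)$ variables. Almost surely, the Gaussian walk becomes positive in finite time and never returns exactly to zero. Hence $F(x)\to\mathrm Ef(H)$ uniformly over such $x\notin\mathcal B$. The entry term is thus $\nu\{\mathrm Ef(H)+o(1)\}+O(n^{-3})$.

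To allow cubic growth, we bound the fourth moment at entry. For $x\notin\mathcal B$ with $x\le2r$, properties (1) and (2) give
$$\mathrm E(z'^4\mid X=x,\ \text{entry})\le\frac{\mathrm E(\Delta^4\mid x)}{4r^2\,P(-s\Delta\ge0\mid x)}\le C .$$
The probability in the denominator is bounded below, by the central limit theorem for large $x$ and by $P(\Delta=0\mid x)\ge c$ for bounded $x$. An entry from $x>2r$ requires $|\Delta|>r$, and by (1) such entries contribute $O(n^{-2})$. Hence $\mathrm E[z'^4;\text{entry}]\le C(\nu+n^{-2})$.

By truncation, the right side of (8) is $-\nu\{\mathrm Ef(H)+o(1)\}+O(n^{-2})$ for every $f$ in the lemma. Expand the left side to second order, with remainder $O(n^{-3/2})$. Using (6) and multiplying by $-n/c_1$ proves (7).

Choose $f\ge0$ with compact support in $(0,\infty)$ and $\mathrm Ef(H)>0$. Then (7) gives $k_n=O(1+|\gamma_n|)$. The choice $f(z)=z^3$ now gives
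$$\gamma_n\mathrm E[I_1z^2]+\mathrm E[I_1z^3]\le C(\mathrm E[I_1z^2])^{1/2}+C(1+|\gamma_n|).$$
This bounds $\mathrm E[I_1z^2]$ if $\gamma_n\to\infty$, and bounds $\mathrm E[I_1z^3]$ if $\gamma_n$ is bounded. $\square$

**Proof of Theorem 2.2.** Here $\gamma_n\sim\delta n/(c_1\sqrt{2r})\to\infty$. Lemma A.1 gives $\mathrm E[I_1(y-\rho)^2]\to0$, so (5) becomes
$$\mathrm E[I_2h(y)]=\delta\,m(h)\,\mathrm EI_1+o(1).$$
Taking $h=1$ gives $\mathrm EI_1\to p$. General $h$ then gives (i).

Divide (7) by $\gamma_n$. The choice $f(z)=z$ gives $k_n/\gamma_n\to\sqrt2\,p$. Therefore
$$\mathrm E[I_1f'(z)]\to\sqrt2\,p\,\mathrm Ef(H)=\sqrt2\,p\int_0^\infty f'(v)P(H>v)\,dv$$
when $f'\in C_c^\infty(\mathbb R)$, and also when $f(z)=z^2$. With (2.4), this proves (ii).

Finally, $\nu=c_1k_n/n\sim p\delta/\sqrt r$. The mean length of a stay in $\mathcal B$ is $\mathrm EI_1/\nu$, which proves (iii). $\square$

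**Proof of Theorem 2.3.** Part (iii) follows from Theorem 2.2(i).

(i) Let $S_\varepsilon$ be the closed $\varepsilon$-neighbourhood of $S$, and let $P_\varepsilon=P(y\in S_\varepsilon)$. Fix $0<\varepsilon<\varepsilon'<\min(\rho,|\delta|/c_1)$. In (4) take $g=g_1$, with a cutoff equal to one on $S_\varepsilon$ and zero outside $S_{(\varepsilon+\varepsilon')/2}$.

Since $\delta<0$, the product $b_1g$ is nonnegative in regime 1, and is bounded below there on $S_\varepsilon$. The left side of (4) is therefore at least $cP_\varepsilon$.

The Taylor remainder vanishes unless $y\in S_{\varepsilon'}$ or $|\Delta|\ge n(\varepsilon'-\varepsilon)/2$. By (1), for some $q$,
$$cP_\varepsilon\le Cn^{-1/2}\mathrm E[(1+y)^q;\ y\in S_{\varepsilon'}]+O(n^{-10})\le Cn^{-1/4}P_{\varepsilon'}+O(n^{-10}).$$
Forty iterations over increasing radii give $\mathrm EI_2=O(n^{-10})$. The first two stationary moment equations then read
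$$\mathrm EX=\mu+O(n^{-4}),\qquad (1-\phi_1^2)\mathrm E(X-\mu)^2=\phi_1(1-\phi_1)\mathrm EX+\lambda+O(n^{-3}).$$
Since $\lambda=(1-\phi_1)\mu$, this proves (i).

(ii) By (6) and Lemma A.1, $\|I_1b_1(y)\|_2=O(n^{-1/2})$. Hence $\mathrm EI_2\to0$ by (5). Along any subsequence we may pass to a further one on which $k_n\to k$ and the law of $z$ converges to a probability measure $\Pi$ on $[0,\infty)$.

Now $c_1\rho=\lambda$, so $\omega\to1$ uniformly for bounded $z\ge0$. Taking $f'\in C_c^\infty(\mathbb R)$ in (7) gives
$$\tfrac12\Pi'+(\gamma+z)\Pi=k\,P(H>z)1\{z>0\}$$
in the sense of distributions on $\mathbb R$. The only solution that vanishes on $(-\infty,0)$ is $k\psi_\gamma$. Hence $k=k_\gamma$, and the whole sequence converges.

With $f(z)=z$, equation (7) gives $\mathrm E[I_1(\gamma_n+z)]\to k_\gamma/\sqrt2$. By (6), $\sqrt n\,\mathrm E[I_1sb_1(y)]\to K$. Also $\|I_1\{g_h(y)-g_h(\rho)\}\|_2\to0$. Thus (5) yields
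$$\sqrt n\,\mathrm E[I_2h(y)]\to K\,m(h).$$
Take $h(y)=1,y,y^2$ and use $\mathrm E[I_1(X-r)^2]=O(n)$. We obtain the stated probability, together with
$$\mathrm E(X-r)=O(\sqrt n),\qquad \mathrm E(X-r)^2\sim Kn^{3/2}\int(y-\rho)^2\,m(dy).\qquad\square$$

**Proof of Theorem 3.1.** Let $\mathbf x_t=(y_tI_{1,t},\,y_tI_{2,t},\,1)^{\mathsf T}$. The normalized error is
$$\Big(n^{-1}\sum\mathbf x_t\mathbf x_t^{\mathsf T}\Big)^{-1}n^{-1}\sum\mathbf x_tU_t .$$
By (1), $n^{-1}\sum y_tI_{1,t}U_t=O_p(n^{-1/2})$. Stochastic integrals converge jointly with their integrands and integrators when the integrators are $L^2$-bounded martingales (Kurtz and Protter, 1991). Thus the matrix and the vector converge jointly to
$$\begin{pmatrix}\rho^2A(1)&0&\rho A(1)\\0&Q_2&Q_1\\\rho A(1)&Q_1&1\end{pmatrix},\qquad\begin{pmatrix}0\\\int_0^1Y\,dM\\M(1)\end{pmatrix}.$$
The matrix is invertible, because $A(1)>0$ and $Y$ is not constant on $\{u\le1:Y(u)\in S\}$. Solving the system, with $Q_0=1-A(1)$, gives the stated limit.

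For nondegeneracy, consider a process $d\Xi=b\,du+\sigma\,dW$ with pathwise bounded coefficients. On the event that $\sigma$ is left-continuous and nonzero at time 1,
$$\Xi(1)=\Xi(1-v)+\sigma(1-v)\{W(1)-W(1-v)\}+o_p(\sqrt v)\qquad(v\downarrow0).$$
The Gaussian increment is independent of the past. Hence $\Xi(1)\neq0$ almost surely on that event.

Regard the $Q_j$ as processes in their upper limit of integration. Apply the last observation first to $Q_2-Q_1Y$. Then apply it to $Q_2M-Q_1\int Y\,dM$, the numerator of $\eta_0$, whose diffusion coefficient is $(Q_2-Q_1Y)\sqrt{2Y}1_S(Y)$. We obtain $\eta_0\ne0$ almost surely on $\{Y(1)\in S\setminus\{0\}\}$.

This event has positive probability. Indeed, $Y$ enters the open interval $S\setminus\{0\}$ before time 1, and a CIR process started in that interval stays there for a unit of time with positive probability. $\square$

**Proof of Theorems 3.2 and 3.3.** We treat the joint maximizer. The same argument applies when $(r,R)$ is fixed at its true value. "With high probability" means with probability tending to one. By Theorem 2.1(i),
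$$\max_{t\le n}I_{1,t}|y_t-\rho|\xrightarrow{p}0.\tag{9}$$

*Step 1: with high probability, both $r$ and $r+1$ are visited at least $n^{1/5}$ times before time $n$.*

By (9), with high probability the drift in $\mathcal B$ is at least $\delta/2$ towards the threshold. Doob's inequality gives $\max_{j\le n}|\sum_{t\le j}I_{1,t}U_t|=O_p(\sqrt n)$. Hence a stay in $\mathcal B$ that begins at distance $d$ from $a$ lasts at most $2d/\delta+O_p(\sqrt n)$ steps, uniformly over the stays in the sample.

For a stay beginning at time 0 we have $d=o(n)$. For all others, $d\le\max_{t\le n}|\Delta_t|=o_p(n^{3/4})$ by (1). Since $N_1/n\xrightarrow{d}A(1)>0$, there are at least $n^{1/4}$ exits before time $n$ with high probability.

If $x\in\mathcal B$ and $|x/n-\rho|\le1$, then $P(\Delta_t=0\mid x)\ge e^{-\lambda}\phi_1^x\ge c$. Applying (2) to $s\Delta_t$ gives
$$\min\{P(X_t=r\mid x),\ P(X_t=r+1\mid x)\}\ge c\,P(X_t\notin\mathcal B\mid x).\tag{10}$$
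For a sum $N$ of adapted indicators with compensator $\tilde N$, Lenglart's inequalities state that
$$P(N\ge u)\le v/u+P(\tilde N\ge v),\qquad P(\tilde N\ge u)\le(v+1)/u+P(N\ge v).$$
By the first, the compensator of the exits is at least $n^{0.22}$ with high probability. The claim follows from (10) and the second.

*Step 2: a Hellinger bound.* We use the discretization argument familiar from Barron and Cover (1991). On the grid of mesh $n^{-3}/2$, round $\hat\phi_1$ towards $1/2$ and round $\hat\phi_2$ and $\hat\lambda$ upwards. Call the result $\tilde\theta$, and put $\tilde\vartheta=(\tilde\theta,\hat r,\hat R)$.

A transition probability from $x$ to $x'$ is a nonnegative combination of terms
$$\phi_1^i(1-\phi_1)^{x-i}\lambda^je^{-\lambda}\quad\text{or}\quad \phi_2^i(1+\phi_2)^{-x-i}\lambda^j(1+\lambda)^{-j-1},\qquad i+j=x'.$$
Rounding lowers its logarithm by at most $Cn^{-3}(1+x+x')$. Hence $\ell(\tilde\vartheta)\ge\ell(\vartheta_0)-o_p(1)$, where $\vartheta_0$ is the true value.

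For a grid point $\vartheta$, let
$$\mathcal H_t(\vartheta)=1-\sum_{x'}\{P_\vartheta(X_{t-1},x')P_{\vartheta_0}(X_{t-1},x')\}^{1/2}.$$
Since $(1-v)e^v\le1$, successive conditioning gives
$$\mathrm E\exp\Big[\tfrac12\{\ell(\vartheta)-\ell(\vartheta_0)\}+\sum_{t\le n}\mathcal H_t(\vartheta)\Big]\le1 .$$
There are $O(n^{12})$ grid points. By Markov's inequality and a union bound, with high probability
$$\sum_{t\le n}\mathcal H_t(\tilde\vartheta)\le14\log n.\tag{11}$$

*Step 3: consistency and exact recovery.* For all parameter values, the transition law of regime 2 is a Poisson mixture. It therefore has mass at most $(x')^{-1/2}$ at each $x'\ge1$. In contrast, the true increments in regime 1 are tight under (9). Thus $\mathcal H_t(\tilde\vartheta)\to1$ uniformly over the regime-1 times that $\tilde\vartheta$ assigns to regime 2.

By (11), there are $O(\log n)$ such times. Hence some correctly assigned regime-1 time has $\mathcal H_t(\tilde\vartheta)=o_p(1)$. At the corresponding state $x$, we have $x/n\to\rho$. The fitted increment is $\tilde Z-\tilde D$, with independent $\tilde Z\sim\mathrm{Poisson}(\tilde\lambda)$ and $\tilde D\sim\mathrm{Bin}(x,1-\tilde\phi_1)$. Its law converges, in probability, to that of $Z-D$.

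The fitted characteristic function at $\pi$ has modulus at most $e^{-2\tilde\lambda}$ and tends to $e^{-2\lambda-2\kappa}$. So $\tilde\lambda$ is bounded. Then $\tilde D$ is tight, and being binomial it has bounded mean. Every subsequential limit is therefore a difference of independent Poisson variables, whose mean and variance determine both parameters. Consequently,
$$\tilde\lambda\xrightarrow{p}\lambda,\qquad n(1-\tilde\phi_1)\xrightarrow{p}c_1 .$$

The fitted binomial increments from $r$ and $r+1$ are thus tight as well. If either state were assigned to the wrong regime, each visit to it would contribute $1-o_p(1)$ to (11). Step 1 excludes this. Assigning both states correctly forces $(\hat r,\hat R)=(r,R)$, which is the recovery claim of Theorem 3.3.

The number of regime-2 times with $y_t>\rho/2$ has order $n$ in probability, so one of them has $\mathcal H_t(\tilde\vartheta)=o_p(1)$. At that time, Chebyshev's inequality shows that $X_t/X_{t-1}$ concentrates at $\tilde\phi_2$ under the fitted law and at 1 under the true law. Hence $\tilde\phi_2\xrightarrow{p}1$. The same limits hold for $\hat\theta$, which is therefore interior to $\Theta$ with high probability.

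*Step 4: the likelihood equations.* We express the score through conditional expectations, as Freeland and McCabe (2004) did for the Poisson INAR(1) model. Let $Z_t=Z_{1,t}I_{1,t}+Z_{2,t}I_{2,t}$. Let $e_t$ and $w_t$ be its true mean and variance given $(X_{t-1},X_t)$, and let $\hat e_t$ be that mean under $\hat\theta$. Write $\Sigma_i$ for summation over $t\le n$ with $I_{i,t}=1$, and put $\hat c_i=n(1-\hat\phi_i)$. Differentiating the terms displayed in Step 2 gives
$$\Sigma_1(\hat e_t-\hat\lambda)+\frac{\Sigma_2(\hat e_t-\hat\lambda)}{1+\hat\lambda}=0,\qquad \Sigma_i(\hat e_t-\Delta_t-\hat c_iy_t)=0\quad(i=1,2).\tag{12}$$

Up to normalization, the conditional probability of $Z_t=j$ depends on the parameters only through
$$\Big\{\frac{\lambda(1-\phi_1)}{\phi_1}\Big\}^j\ \text{ in regime 1},\qquad \Big\{\frac{\lambda(1+\phi_2)}{(1+\lambda)\phi_2}\Big\}^j\ \text{ in regime 2}.$$
Passing to $\hat\theta$ therefore tilts this law by a factor $e^{\tau_ij}$. With $\alpha=\hat\lambda/\lambda-1$ and $\beta=\hat c_1/c_1-1$,
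$$\tau_1=\alpha+\beta+o_p(|\alpha|+|\beta|),\qquad \tau_2=\frac{\alpha}{1+\lambda}+o_p(|\alpha|)+O_p(|\hat\phi_2-\phi_2|).$$

Fix $0<\tau_0<\log(1+1/\lambda)$. For tilts $|\tau|\le\tau_0$, the tilted third moment is at most $\mathrm E(Z_t^3e^{\tau_0Z_t}\mid X_{t-1},X_t)$, which has bounded expectation. Taylor's formula gives
$$\Sigma_i\hat e_t=\Sigma_ie_t+\tau_i\Sigma_iw_t+O_p(n\tau_i^2).\tag{13}$$
The variables $e_t-\lambda$ are martingale differences with bounded variance, so $\Sigma_2(\hat e_t-\lambda)=o_p(n)$. The equation for $i=2$ in (12) now yields
$$n(\hat\phi_2-\phi_2)=\frac{\Sigma_2U_t+o_p(n)}{\Sigma_2y_t}\xrightarrow{d}\frac{M(1)}{Q_1}.\tag{14}$$

*Step 5: linearization for $\lambda$ and $\phi_1$.* The law of $\phi_2\ast x$ is unimodal, and its largest mass tends to zero as $x\to\infty$, uniformly for $\phi_2\in[1/2,1]$. Each fixed shift therefore changes it by $o(1)$ in total variation. In regime 2, the joint law of $(Z_t,X_t)$ given $X_{t-1}=x$ thus approaches the product of its marginals in total variation. Since $Z_t$ and $e_t$ have bounded fourth moments,
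$$\operatorname{Var}(e_t\mid x)=\operatorname{Cov}(Z_t,e_t\mid x)\to0,\qquad \mathrm E(w_t\mid x)\to\lambda(1+\lambda).$$

Near zero, $Y$ is a CIR process with positive drift, so it spends zero Lebesgue time at zero. Hence
$$\Sigma_2(e_t-\lambda)=o_p(\sqrt n),\qquad \Sigma_2\{w_t-\lambda(1+\lambda)\}=o_p(n).$$
By (13) and (14), the terms linear in $\alpha$ cancel, leaving
$$\Sigma_2(\hat e_t-\hat\lambda)=o_p(\sqrt n+n|\alpha|).$$

In regime 1, as $x/n\to\rho$, the conditional law of $(Z_t,Z_t-\Delta_t)$ converges in total variation to that of $(Z,D)$, with bounded moments. Hence $\mathrm E(w_t\mid x)\to w$. Consider the martingale differences
$$\xi_t=(e_t-\lambda,\ e_t-\Delta_t-c_1y_t)^{\mathsf T}I_{1,t}.$$
Their conditional covariance in regime 1 tends to the covariance matrix of $\big(\mathrm E(Z\mid Z-D),\ \mathrm E(D\mid Z-D)\big)$. By the law of total covariance, this matrix is $J$.

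If $J$ were singular, $j\mapsto\mathrm E(Z\mid Z-D=j)$ would be affine on $\mathbb Z$. This is impossible, because the function is at least $\max(j,0)$.

By (9) and the martingale law of large numbers, $\Sigma_1w_t=N_1w+o_p(n)$ and $\Sigma_1c_1y_t=N_1\kappa+o_p(n)$. Substituting (13) into the two remaining equations of (12) gives
$$N_1J(\alpha,\beta)^{\mathsf T}=\sum_{t\le n}\xi_t+o_p(\sqrt n+n|\alpha|+n|\beta|).\tag{15}$$

*Step 6: the normal limit.* The martingale $G_n(u)=n^{-1/2}J^{-1/2}\sum_{t\le nu}\xi_t$ has steps of size $O(n^{-1/2})$ in $L^4$. It is therefore tight jointly with the processes in the proof of Theorem 2.1. Every limit $G$ is a continuous martingale with $\langle G^{(i)},G^{(j)}\rangle=1\{i=j\}A$. Moreover, $\langle G,M\rangle=0$, because $\langle G_n,M_n\rangle=O_p(n^{-1/2})$.

Knight's theorem states that pairwise orthogonal continuous local martingales started at zero are independent Brownian motions run at their brackets, possibly on an extended space (Revuz and Yor, 1999, Section V.1). Apply it to $G^{(1)}$, $G^{(2)}$ and
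$$\int1_S(Y)\,dW=\int(2Y)^{-1/2}\,dM .$$
We obtain $G=\tilde G\circ A$, where $\tilde G$ is a planar Brownian motion independent of $\tilde W$. By (3), it is also independent of $Y$. Thus $G(1)/\sqrt{A(1)}$ is standard normal and independent of $Y$. Together with (14) and (15), this completes the proof of both theorems. $\square$
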